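# Testing Convex Hypotheses on Quantum Devices via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ be disjoint convex compact sets of finite-dimensional quantum channels. We show that the number of uses needed to decide, with risk $1/4$, whether a device behaves according to $X$ or to $Y$ is within absolute constant factors of $1/\mathrm{Opt}$, where
$$\mathrm{Opt}=\min_{\Phi\in X,\Psi\in Y}\tfrac1{\sqrt2}\|\Phi+i\Psi\|_\diamond-1 .$$
The upper bound is attained by a nonadaptive test. It holds even if an adversary with arbitrary quantum memory moves the device within its set at every use. The lower bound holds for two fixed channels and all strategies. Risk $\epsilon$ costs a further factor $O(\ln(1/\epsilon))$. This factor is necessary under a thickness condition, which is checked by a second convex program. Under the same condition we obtain change detection with optimal delay, up to a constant factor. In contrast to the classical theory, at small risks the hardest pair of channels can be easier than the composite problem by an unbounded factor.

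## 1. Introduction

♠ We begin with two known results on composite hypotheses.

**Theorem A** [Goldenshluger, Juditsky & Nemirovski [13], discrete case]. *Let $X,Y$ be convex compact sets of positive probability vectors, and let $\rho=\max_{p\in X,q\in Y}\sum_\omega\sqrt{p_\omega q_\omega}$. A solution of this convex program yields a test with risk at most $\rho^n$ from $n$ observations. No test has risk below $\rho^{2n}/4$.*

**Theorem B** [Bergh, Datta & Salzmann [4], i.i.d. case]. *Let $X,Y$ be closed sets of quantum channels. The Stein exponent of parallel tests between them is*
$$\lim_{n\to\infty}\frac1n\min_{\Phi_n,\Psi_n}\max_\nu D\big(\Phi_n(\nu)\,\|\,\Psi_n(\nu)\big).$$
*Here $\Phi_n,\Psi_n$ range over the convex hulls of the $n$-th tensor powers of members of $X,Y$, the input $\nu$ may include an ancilla, and $D$ is relative entropy.*

♠ **Similarity.** Both results describe the best achievable performance for general sets $X,Y$, through a minimax argument.

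♠ **Difference.**

- **A** is a finite-sample result. One convex program, of size independent of $n$, produces a test and certifies it. The statistician, however, is passive.
- In **B** the statistician chooses the inputs and may entangle them. The answer is asymptotic, and it is a limit of problems of exponentially growing size.

The theory behind **A** is restricted to "good" observation schemes, whose basic examples are the Gaussian, Poisson and Discrete ones. Channels cannot be handled by fixing one experiment and repeating it. For instance, detecting a phase shift $\Delta$ then takes order $\Delta^{-2}$ uses, while order $\Delta^{-1}$ coherent uses suffice.

♣ **Contents.** We prove a counterpart of **A**, at fixed risk, for all convex compact sets of finite-dimensional channels (Section 4). It holds for devices that are neither stationary nor memoryless. We then treat small risks (Section 6) and change detection (Section 7).

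♠ **Earlier work.** Classical closest-pair tests go back to Le Cam and Birgé [6]; their validity against adaptive adversaries is treated in [7, 13]. Error exponents for composite quantum hypotheses are studied in [4, 5, 15], and for jammed channels in [10, 11]. Finite-sample lower bounds for two known channels appear in [14, 17]. Our subject is the composite, nonstationary problem, and we claim no priority for the special case of two known channels.

Several ingredients are borrowed.

- Reducing a channel to the off-diagonal entry of one logical qubit is due to Zhou and Jiang [20], in local asymptotic estimation.
- A continuous pointer controlling an unknown evolution appears in [2].
- Our interpolation between two experiments is the linear-combination circuit of [9].
- Our lower bounds combine optimization over dilations [12] with the polynomial method for small errors [8]. For metrological bounds without a fixed causal order, see [19].

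The main new step is Proposition 1. It converts a pair of linear inequalities on one use of the device into a coherent test that no admissible adversary can defeat.

## 2. Observation Scheme

♠ **Channels.** Let $\mathcal A,\mathcal B$ be finite-dimensional Hilbert spaces. A *channel* is a completely positive trace-preserving map from operators on $\mathcal A$ to operators on $\mathcal B$. The *diamond norm* of an arbitrary complex-linear map between these operator spaces is
$$\|\Lambda\|_\diamond=\max\big|\mathrm{Tr}\,[U(\Lambda\otimes\mathrm{id}_{\mathcal C})(c_1c_0^*)]\big|.\tag{1}$$
The maximum is over finite-dimensional $\mathcal C$, unit vectors $c_0,c_1\in\mathcal A\otimes\mathcal C$, and unitaries $U$ on $\mathcal B\otimes\mathcal C$. It is attained with $\dim\mathcal C=\dim\mathcal A$, equals 1 for channels, and is computable by semidefinite programming [18].

For operators $K,K':\mathcal A\to\mathcal B\otimes\mathcal E$, write $\langle\!\langle K,K'\rangle\!\rangle$ for the map $\rho\mapsto\mathrm{Tr}_{\mathcal E}(K\rho K'^*)$. We use the factorization theorem [16, Theorem 8.4], [18]:
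$$\|\Lambda\|_\diamond=\min\{\|K\|\,\|K'\|:\ \Lambda=\langle\!\langle K,K'\rangle\!\rangle,\ \dim\mathcal E<\infty\}.\tag{2}$$

♠ **Devices.** A *device* is a sequence of channels $\mathcal N_t$ from $\mathcal A\otimes\mathcal M_{t-1}$ to $\mathcal B\otimes\mathcal M_t$. The memories $\mathcal M_t$ have arbitrary finite dimensions and are inaccessible to us. The initial memory state is arbitrary and uncorrelated with our registers.

The device *obeys $X$ at time $t$* if
$$\big[\rho\mapsto\mathrm{Tr}_{\mathcal M_t}\,\mathcal N_t(\rho\otimes\sigma)\big]\in X\quad\text{for every state }\sigma\text{ on }\mathcal M_{t-1}.$$
The memory may learn about our inputs and become entangled with our registers. A device is *stationary* if it has no memory and always applies the same channel.

Throughout, $X,Y$ are disjoint nonempty convex compact sets of channels. Hypothesis $H_1$ says that the device always obeys $X$, and $H_2$ that it always obeys $Y$. The *risk* of a test is the supremum of its error probability over all such devices.

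♠ **Strategies.** In the lower bounds we allow every *$n$-use strategy* in the sense of [3]. This is a finite family of positive semidefinite matrices $T_o$ such that the outcome probabilities
$$\mathrm{Tr}\,[T_o\,J(\Phi_1)\otimes\dots\otimes J(\Phi_n)]$$
sum to one for all channels $\Phi_1,\dots,\Phi_n$. Here $J$ is the Choi matrix. The definition covers all adaptive experiments, and also those with indefinite causal order. We count only uses of the device.

♠ **Separation.** For two channels, set
$$\delta(\Phi,\Psi)=\tfrac1{\sqrt2}\|\Phi+i\Psi\|_\diamond-1=\Big\|\tfrac{\Phi+\Psi}2+i\,\tfrac{\Psi-\Phi}2\Big\|_\diamond-1 .$$
This function is jointly convex and takes values in $[0,\sqrt2-1]$. By Lemma 1 below, it vanishes only if $\Phi=\Psi$.

♣ **Example: Discrete scheme.** Probability vectors are channels with $\mathcal A=\mathbb C$ and diagonal outputs. For them,
$$\delta(p,q)=\sum_\omega\sqrt{(p_\omega^2+q_\omega^2)/2}-1 .$$
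This lies between $(\sqrt2-1)h$ and $h$, where $h=1-\sum_\omega\sqrt{p_\omega q_\omega}$. Thus minimizing $\delta$ extends the program of Theorem A, up to a constant factor.

## 3. Detector-Based Tests

♣ A *complex detector* is a triple $(c_0,c_1,U)$ as in (1). It defines the linear form
$$z(\Lambda)=\mathrm{Tr}\,[U(\Lambda\otimes\mathrm{id})(c_1c_0^*)].$$
It has *margin* $\gamma>0$ if
$$\mathrm{Re}\,z+\mathrm{Im}\,z\ge1+\gamma\ \text{ on }X,\qquad \mathrm{Re}\,z-\mathrm{Im}\,z\ge1+\gamma\ \text{ on }Y.\tag{3}$$

♠ **Difficulty.** By (3), the argument of $z$ is positive on $X$ and negative on $Y$. One would like to add these arguments coherently over the uses. But a phase is observed only modulo $2\pi$, and the device can insert a few large phases to reverse its apparent sign. We therefore accumulate the signal on the real line, as the momentum of a pointer.

♠ **Strategy.** The pointer has state space $L^2(\mathbb R)$, position $u$ and momentum $P=-i\,d/du$. Its initial state is $2^{-1/2}\sin(\pi u/4)\mathbf 1_{[0,4]}(u)$. Define
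$$b(x)=\frac\pi8\min\{8,\max\{0,x\}\},\qquad f(p)=\frac12-\frac1\pi\arctan p .$$
At each use, proceed as follows.

1. Draw a fresh $\xi$ uniformly from $[-8,4]$, and let $\beta=b(u-\xi)$.
2. Controlled on $u$, prepare a flag qubit and $\mathcal A\otimes\mathcal C$ in the state $\cos\frac\beta2|0\rangle c_0+\sin\frac\beta2|1\rangle c_1$.
3. Send $\mathcal A$ through the device. Then apply $U$, controlled on the flag being 1.
4. Controlled on $u$, apply $\begin{pmatrix}\cos\frac\beta2&\sin\frac\beta2\\-\sin\frac\beta2&\cos\frac\beta2\end{pmatrix}$ to the flag. Discard everything except the pointer.

After $n$ uses, measure $P$. On outcome $p$, accept $H_2$ with probability $f(p)$, and accept $H_1$ otherwise.

All operations before the measurement are diagonal in $u$. Hence all inputs can be prepared before the first use, and the test is nonadaptive.

♣ **Proposition 1.** *If the detector has margin $\gamma$ and $n\ge22/\gamma$, the risk of this test is at most $1/4$.*

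## 4. Main Theorem

♠ **Main Theorem.** *Let $X,Y$ be disjoint nonempty convex compact sets of finite-dimensional channels, and let $(\Phi_*,\Psi_*)$ solve the convex program*
$$\mathrm{Opt}=\min_{\Phi\in X,\ \Psi\in Y}\delta(\Phi,\Psi).$$

*(i) There is a complex detector with margin $0.4\,\mathrm{Opt}$. Its test with*
$$n_0=\lceil55/\mathrm{Opt}\rceil$$
*uses has risk at most $1/4$, whatever the memory of the device. In $m$ successive runs, the probability that at least half of the decisions are wrong is at most $e^{-m/7}$.*

*(ii) Every strategy that distinguishes the two stationary devices $\Phi_*,\Psi_*$ with both error probabilities at most $1/4$ has more than $1/(17\,\mathrm{Opt})$ uses.*

**Note.** The two bounds differ by a factor below 1000, in all dimensions. At risk $1/4$, this one factor covers all of the following together:

- passing from the closest pair to the full convex hypotheses;
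- letting the device drift and keep a quantum memory;
- giving up adaptivity and indefinite causal order.

When $X,Y$ are semidefinite representable, $\mathrm{Opt}$ is the value of a semidefinite program on a single use. The detector comes from a hyperplane separating $\mathrm{Conv}\big((1-i)X\cup(1+i)Y\big)$ from a diamond-norm ball.

## 5. Generic Applications

♣ **I. Jamming.** Under $H_\chi$, $\chi=1,2$, a known channel $\mathcal N^{(\chi)}$ acts on our input and on a second input supplied by a jammer, as in [10, 11]. The jammer knows $\chi$ and may entangle its inputs across uses.

This is a device whose memory holds the jammer's unused inputs. The number of uses needed for risk $1/4$ is therefore within absolute factors of the reciprocal of
$$\min_{\sigma_1,\sigma_2}\delta\big(\mathcal N^{(1)}(\cdot\otimes\sigma_1),\ \mathcal N^{(2)}(\cdot\otimes\sigma_2)\big).$$
In particular, an entangled jammer gains at most a constant factor over one that repeats a fixed state.

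♣ **II. A probe in an unknown bath.** A probe and a finite bath evolve under the Hamiltonian $I\otimes H_{\rm bath}+W(t)$, where $W$ is piecewise continuous and $\|W(t)\|\le g$. The size and Hamiltonian of the bath are arbitrary.

Hypothesis $H_\chi$ says that $\mathrm{Tr}_{\rm bath}[W(t)(I\otimes\sigma)]\in\mathcal G_\chi$ for all $t$ and all bath states $\sigma$. Here $\mathcal G_\chi$ is a convex compact set of Hermitian matrices of norm at most $g$. Assume that
$$s=\min_{G_1\in\mathcal G_1,\,G_2\in\mathcal G_2}(\lambda_{\max}-\lambda_{\min})(G_2-G_1)>0 .$$

Let one use be evolution for time $\tau$, with instantaneous control between uses. Pass to the interaction picture of the bath. Dyson's expansion shows that every induced channel is within diamond distance $2g^2\tau^2$ of $\mathrm{id}-i\tau[G,\cdot]$ for some $G\in\mathcal G_\chi$. Take as $X,Y$ the sets of all channels with this property.

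For a pair $G_1,G_2$, put $N=\frac12(G_1+G_2)+\frac i2(G_2-G_1)$. The map in the second expression for $\delta$ is within $O(g^2\tau^2)$ of $\rho\mapsto e^{-i\tau N}\rho\,e^{i\tau N}$, whose norm is $\|e^{-i\tau N}\|\,\|e^{i\tau N}\|$. Hence
$$\mathrm{Opt}=\tau s/2+O(g^2\tau^2).$$
As $\tau\to0$, the time needed for risk $1/4$ lies between $(2/17-o(1))/s$ and $(110+o(1))/s$. No Markov assumption on the bath is involved.

## 6. Small Risks

By the Main Theorem, a majority vote attains risk $\epsilon\le1/4$ with at most
$$n_0\lceil7\ln(1/\epsilon)\rceil\le430\ln(1/\epsilon)/\mathrm{Opt}\tag{4}$$
uses. This cannot be optimal for all hypotheses, because two known unitary channels can be distinguished without error in finitely many uses [1]. It is optimal as soon as one hypothesis has some thickness in the direction of the other.

♠ For $0<\kappa\le1/2$, consider a second convex program, with value $+\infty$ if it is infeasible:
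$$\mathrm{Opt}_\kappa=\min\{\delta(\Phi,\Psi):\ \Phi\in X,\ \Psi\in Y,\ (1-\kappa)\Phi+\kappa\Psi\in X\}.$$
Call the problem *$(\kappa,L)$-thick* if $\mathrm{Opt}_\kappa\le L\,\mathrm{Opt}$.

♣ **Theorem 2.** *Let $0<\epsilon\le1/4$. Suppose an $n$-use strategy errs with probability at most $\epsilon$ on every stationary device from $X$, and at most $1/4$ on every stationary device from $Y$. Then*
$$n\ge\frac{\ln(1/\epsilon)}{72\ln(4/\kappa)\,\mathrm{Opt}_\kappa}.$$
*Thus, for a $(\kappa,L)$-thick problem, (4) is optimal within a factor $O(L\ln(4/\kappa))$, uniformly in $\epsilon$.*

For hypotheses about a linear form, thickness can be replaced by a small shift of the threshold.

♣ **Corollary 3.** *Let $g$ be a real affine function on a convex compact set of channels. Let $a<a'$, and suppose $X=\{g\ge a'\}$ and $Y=\{g\le a\}$ are nonempty. Suppose some $n$-use strategy decides between $\{g\ge a'-\kappa(a'-a)\}$ and $Y$ with risk $\epsilon\in(0,1/4]$ on stationary devices. Then our test decides between $X$ and $Y$ with risk $\epsilon$, on all devices, with $O(n\ln(4/\kappa))$ uses.*

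♠ The proof of Theorem 2 uses a whole segment of channels. In Theorem A a single pair suffices at every risk level. For quantum states, strict gaps between composite and pairwise exponents are known [5, 15]. For convex sets of channels, the gap is unbounded already on a qubit.

Let $\mathcal D_w$, $|w|\le1$, be the qubit channel that multiplies $\rho_{10}$ by $w$ and $\rho_{01}$ by $\bar w$, and fixes the diagonal.

♣ **Proposition 4.** *Let $0<\Delta\le1/10$, $0<\epsilon\le1/4$, and*
$$X=\mathrm{Conv}\{\mathcal D_{e^{i\theta}}:\Delta\le\theta\le2\Delta\},\qquad Y=\{\mathrm{id}\}.$$
*Every fixed pair from $X\times Y$ can be decided with risk $\epsilon$ in*
$$\lceil\pi/\Delta\rceil\,\big\lceil\ln(1/\epsilon)/\ln(1/\Delta)\big\rceil$$
*uses. The composite problem, even for stationary devices, needs at least $\ln(1/(64\epsilon))/(40\Delta)$ uses.*

As $\epsilon\to0$, the ratio of the second number to the first tends to a limit of at least $\ln(1/\Delta)/130$. We do not determine the complexity at small risks for general hypotheses without thickness.

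## 7. Dynamical Hypothesis Testing

♣ **Situation.** We use a device at times $1,\dots,T$. It obeys $X$ up to an unknown time $\nu\in\{0,\dots,T\}$, and obeys $Y$ afterwards.

♣ **Goal.** We want to raise an alarm soon after $\nu$. Call a causal rule *$(\epsilon,d)$-reliable* if, for all such devices:

- the probability of an alarm by time $\nu$ is at most $\epsilon$;
- whenever $\nu+d\le T$, the probability of no alarm by time $\nu+d$ is at most $\epsilon$.

♠ **Strategy.** Run the test of the Main Theorem on consecutive blocks of $n_0$ uses. Let $m=\lceil7\ln(\lceil T/n_0\rceil/\epsilon)\rceil$. From the $m$-th block on, raise the alarm as soon as at least half of the last $m$ blocks have accepted $H_2$.

♣ **Theorem 5** [near-optimality]. *Let $0<\epsilon\le1/8$.*

*(i) This rule is $(\epsilon,d_*)$-reliable with $d_*=(m+1)n_0$.*

*(ii) Every $(\epsilon,d)$-reliable rule with integer $1\le d\le T$ satisfies*
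$$d\ge\frac{\ln(\lfloor T/d\rfloor/\epsilon)}{72\ln(4/\kappa)\,\mathrm{Opt}_\kappa}.$$
*If the problem is $(\kappa,L)$-thick, it follows that $d_*\le O(L\ln(4/\kappa))\,d$.*

## Appendix: Proofs

### A.1. Proof of Proposition 1

**1°. One use at a fixed angle.** Let $W:\mathcal A\otimes\mathcal M_{t-1}\to\mathcal B\otimes\mathcal M_t\otimes\mathcal E$ be an isometric dilation of $\mathcal N_t$. Suppressing identity factors, define two isometries on $\mathcal M_{t-1}$ by
$$a_0x=W(c_0\otimes x),\qquad a_1x=UW(c_1\otimes x).$$
Put
$$Z=a_0^*a_1,\qquad Q=\frac{Z-Z^*}{2i},\qquad V=I-\frac{Z+Z^*}2 .$$
Since $Z$ is a contraction, $V\succeq0$. For a unit vector $x$, we have $\langle x,Zx\rangle=z(\Phi_x)$, where $\Phi_x$ is the channel induced by the memory state $xx^*$. So (3) gives
$$Q-V\succeq\gamma I\ \text{ under }H_1,\qquad -Q-V\succeq\gamma I\ \text{ under }H_2.\tag{5}$$

Let $a_\pm=(a_1\pm a_0)/2$. Before discarding, steps 2–4 act on the memory by the isometry
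$$\Gamma_\beta=|0\rangle\otimes(a_+-a_-\cos\beta)+|1\rangle\otimes a_-\sin\beta .$$
We have $a_-^*a_-=V/2$, $a_+^*a_+=I-V/2$ and $a_+^*a_-=iQ/2$. Therefore
$$\Gamma_\beta^*\Gamma_{\beta'}=I+\tfrac i2(\cos\beta-\cos\beta')\,Q-\tfrac12\big(1-\cos(\beta-\beta')\big)V.\tag{6}$$

**2°. Averaging over $\xi$.** The pointer stays supported in $[0,4]$. For $u,u+s\in[0,4]$, the angles $\beta=b(u-\xi)$ and $\beta'=b(u+s-\xi)$ coincide whenever $\xi\notin[-8,4]$. So in the last two terms of (6), the average over $\xi$ equals $\frac1{12}\int_{\mathbb R}d\xi$.

Since $\cos b$ decreases from $1$ to $-1$, we have $\int[\cos b(x)-\cos b(x+s)]\,dx=2s$. Thus
$$\mathbf E_\xi\,\Gamma_\beta^*\Gamma_{\beta'}=I+\frac{is}{12}Q-\frac{\psi(s)}{24}V,\qquad \psi(s)=\frac12\int\big|e^{ib(x+s)}-e^{ib(x)}\big|^2dx.\tag{7}$$
Let $\hat q$ be the unitary Fourier transform of $q=(e^{ib})'$, and let $\vartheta(dy)=|\hat q(y)|^2y^{-2}dy$. By Plancherel's theorem,
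$$\psi(s)=\int(1-\cos sy)\,\vartheta(dy),\qquad\int y^2\,\vartheta(dy)=\|q\|_2^2=\frac{\pi^2}8 .\tag{8}$$

Let $\varrho$ be the joint state of pointer and memory before use $t$; it may be entangled. For a Hermitian operator $O$ on the memory, define the finite signed measure
$$\mu_O(\cdot)=\mathrm{Tr}\,[\varrho\,(\mathbf 1_{\{P\in\cdot\}}\otimes O)].$$
It is linear in $O$, and it is nonnegative when $O\succeq0$. The law of $P$ before the use is $\mu_I$. Denote its law after the use by $\mu'$.

The operator $e^{isP}$ sends a wave function $\varphi(u)$ to $\varphi(u+s)$. So (7), applied to each pure component of $\varrho$, shows that for every real $s$
$$\int e^{isp}d\mu'=\int e^{isp}d\mu_I+\frac{is}{12}\int e^{isp}d\mu_Q-\frac{\psi(s)}{24}\int e^{isp}d\mu_V .$$
For $|s|\ge4$ all four integrals vanish. By Fourier inversion, every Schwartz function $h$ satisfies
$$\int h\,d\mu'=\int h\,d\mu_I+\frac1{12}\int h'\,d\mu_Q+\frac1{24}\int\mathcal Jh\,d\mu_V,\tag{9}$$
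where
$$\mathcal Jh(p)=\frac12\int[h(p+y)+h(p-y)-2h(p)]\,\vartheta(dy).$$
Smooth cutoffs, (8) and dominated convergence extend (9) to all smooth $h$ with $h,h',h''$ bounded.

**3°. A potential function.** We claim that
$$|f(p+y)+f(p-y)-2f(p)|\le\frac{y^2}{1+p^2}.\tag{10}$$
Since $\arctan p=\arg(1+ip)$, the second difference of $\arctan$ equals $\mathrm{Arg}(1+\zeta)$, where $\zeta=y^2/(1+ip)^2$. The branch is the principal one, because $1+\zeta$ never meets $(-\infty,0]$ as $y$ varies. Now $|\mathrm{Arg}(1+\zeta)|$ is at most $\arcsin|\zeta|$ if $|\zeta|<1$, and at most $\pi$ otherwise. In both cases it is at most $\pi|\zeta|$, which proves (10).

We have $f'(p)=-1/(\pi(1+p^2))$. So (8) and (10) give
$$|\mathcal Jf|\le\frac{\pi^3}{16}|f'|\le2|f'| .$$
Assume $H_1$, and let $h$ be any translate of $f$. By (9), $\mu_V\ge0$ and (5),
$$\int h\,d\mu'\le\int h\,d\mu_I-\frac1{12}\int|h'|\,d\mu_{Q-V}\le\int\Big(h-\frac\gamma{12}|h'|\Big)d\mu_I .$$
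Put $\eta=\ln(1+\gamma/12)$. The function $\ln|h'|$ is 1-Lipschitz, so
$$h(p)-h(p+\eta)\le(e^\eta-1)|h'(p)|=\frac\gamma{12}|h'(p)| .$$
Let $P_t$ denote a random variable with the law of the momentum after $t$ uses. We have proved that
$$\mathbf Ef(P_t+x)\le\mathbf Ef(P_{t-1}+x+\eta)\quad\text{for all }x\in\mathbb R .$$

**4°. Conclusion.** The error probability under $H_1$ is $\mathbf Ef(P_n)\le\mathbf Ef(P_0+n\eta)$. Since $|z|\le1$ on channels, $\gamma\le\sqrt2-1$. Hence
$$n\eta\ge\frac{22}{12}\Big(1-\frac\gamma{24}\Big)>\sqrt3 .$$
The variable $P_0$ is symmetric, and $\mathbf EP_0^2=\pi^2/16$. By monotonicity of $f$ and (10),
$$\mathbf Ef(P_0+n\eta)\le f(\sqrt3)+\frac{\mathbf EP_0^2}{2(1+3)}=\frac16+\frac{\pi^2}{128}<\frac14 .$$
Under $H_2$, replace $(P,Q)$ by $(-P,-Q)$ and use $1-f(p)=f(-p)$. ∎

### A.2. Two lemmas

**Lemma 1.** *Let $\Lambda'+i\Lambda''$ be trace-preserving, with $\Lambda',\Lambda''$ Hermiticity-preserving, and let its diamond norm be $1+d$. There are operators $S,R$ such that, for all $\tau\in\mathbb C$,*
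$$\Lambda_\tau:=\Lambda'+\tau\Lambda''=\langle\!\langle S+\tau R,\,S+\bar\tau R\rangle\!\rangle-(1+\tau^2)\langle\!\langle R,R\rangle\!\rangle,\tag{11}$$
$$\|R\|^2\le d/2,\qquad\|S+\tau R\|^2\le1+(1+|\tau|^2)\,d/2 .\tag{12}$$
*Consequently,*
$$\|\Lambda_\tau\|_\diamond\le1+\tfrac d2\big(1+|\tau|^2+|1+\tau^2|\big)\le1+d(1+|\tau|^2).\tag{13}$$

**Proof.** By (2), $\Lambda'+i\Lambda''=\langle\!\langle K,K'\rangle\!\rangle$ with $\|K\|^2=\|K'\|^2=1+d$. Write $K=S+iR$ and $K'=S-iR$. Separating the Hermiticity-preserving parts gives
$$\Lambda'=\langle\!\langle S,S\rangle\!\rangle-\langle\!\langle R,R\rangle\!\rangle,\qquad\Lambda''=\langle\!\langle R,S\rangle\!\rangle+\langle\!\langle S,R\rangle\!\rangle,$$
which yields (11).

Trace preservation means $K'^*K=I$. This says that $S^*S=I+R^*R$ and that $H=iS^*R$ is Hermitian. Hence
$$(S+\tau R)^*(S+\tau R)=I+(1+|\tau|^2)R^*R+2(\mathrm{Im}\,\tau)H .$$
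Taking $\tau=\pm i$ gives $R^*R\pm H\preceq\frac d2I$. Since $2|\mathrm{Im}\,\tau|\le1+|\tau|^2$, (12) follows. Finally, (2), (11) and (12) give (13). ∎

For a strategy $\{T_o\}$ and any linear map $\Lambda$, write $p_o(\Lambda)=\mathrm{Tr}\,[T_oJ(\Lambda)^{\otimes n}]$. For $K:\mathcal A\to\mathcal B\otimes\mathcal E$, let $\mathrm{vec}\,K=\sum_jKe_j\otimes e_j$ and
$$G_o(K)=(T_o^{1/2}\otimes I_{\mathcal E^{\otimes n}})(\mathrm{vec}\,K)^{\otimes n}.$$

**Lemma 2.** *We have*
$$p_o(\langle\!\langle K,K'\rangle\!\rangle)=\langle G_o(K'),G_o(K)\rangle,\qquad\sum_o\|G_o(K)\|^2\le\|K\|^{2n},\qquad|p_o(\Lambda)|\le\|\Lambda\|_\diamond^n .$$

**Proof.** The identity follows from $J(\langle\!\langle K,K'\rangle\!\rangle)=\mathrm{Tr}_{\mathcal E}[\mathrm{vec}K\,(\mathrm{vec}K')^*]$.

If $\|K\|\le1$, one can add a completely positive map to $\langle\!\langle K,K\rangle\!\rangle$ to obtain a channel. Tensor powers preserve the order of positive semidefinite matrices, so $\sum_op_o(\langle\!\langle K,K\rangle\!\rangle)\le1$. Homogeneity gives the second claim. The third follows from (2) and Cauchy–Schwarz. ∎

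### A.3. Proof of the Main Theorem

**1°. Existence of the detector.** Every element of $\mathcal K=\mathrm{Conv}\big((1-i)X\cup(1+i)Y\big)$ has the form
$$\Xi=\tfrac{1-r}2(1-i)\Phi+\tfrac{1+r}2(1+i)\Psi,\qquad\Phi\in X,\ \Psi\in Y,\ |r|\le1 .$$
We claim that $\|\Xi\|_\diamond\ge1+0.4\,\delta$, where $\delta=\delta(\Phi,\Psi)$. If $|r|=1$, the norm is $\sqrt2$ and the claim is clear.

Let $|r|<1$. Apply Lemma 1 to the trace-preserving map $\Xi/(1+ir)$, and call its norm $1+d$. Direct computation gives
$$\Lambda_\tau=\frac{\Phi+\Psi}2+\frac{2r+(1-r^2)\tau}{1+r^2}\cdot\frac{\Psi-\Phi}2 .$$
The coefficient of $(\Psi-\Phi)/2$ equals $i$ at $\tau=(-2r+i(1+r^2))/(1-r^2)$. At this point, the first inequality in (13) reads
$$\delta\le d\,\frac{1+r^2}{(1-|r|)^2}.$$
Also, $\sqrt{1+r^2}-1\ge(\sqrt2-1)r^2\ge\delta r^2$. Hence
$$\|\Xi\|_\diamond-1=\sqrt{1+r^2}\,(1+d)-1\ge\delta\Big[r^2+\frac{(1-|r|)^2}{\sqrt2}\Big]\ge\frac\delta{1+\sqrt2}\ge0.4\,\delta .$$

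By separation, there is a complex-linear form $z$ of dual norm at most 1 with $\mathrm{Re}\,z\ge1+0.4\,\mathrm{Opt}$ on $\mathcal K$. This is (3) with $\gamma=0.4\,\mathrm{Opt}$.

By (1), the dual unit ball is the convex hull of the forms given by detectors with $\dim\mathcal C=\dim\mathcal A$. Indeed, these forms make up a compact set invariant under multiplication by phases. So $z=\sum_kw_kz_k$ is a finite convex combination of such forms. It is realized by the detector
$$c_j=\bigoplus_k\sqrt{w_k}\,c_{j,k}\quad(j=0,1),\qquad U=\bigoplus_kU_k .$$

**2°. Upper bound.** Proposition 1 gives risk at most $1/4$ with $n_0$ uses. It applies to every initial memory state, and each run starts with a fresh pointer. So each run errs with conditional probability at most $1/4$, given the earlier decisions.

Let $\sigma_j=1$ if run $j$ errs, and $\sigma_j=-1$ otherwise. The conditional mean of $3^{\sigma_j/2}$ is at most $\sqrt3/2$. By Markov's inequality,
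$$\mathrm{Prob}\Big\{\sum_{j\le m}\sigma_j\ge0\Big\}\le(\sqrt3/2)^m\le e^{-m/7}.$$

**3°. Lower bound.** Let $\Phi\ne\Psi$ be any two channels, and put $D=n\,\delta(\Phi,\Psi)$. Apply Lemma 1 with $\Lambda'=(\Phi+\Psi)/2$ and $\Lambda''=(\Psi-\Phi)/2$. Then $\Lambda_{-1}=\Phi$ and $\Lambda_1=\Psi$. By (11) and monotonicity of tensor powers,
$$p_o(\Phi)\le\|G_o(S-R)\|^2,\qquad p_o(\Psi)\le\|G_o(S+R)\|^2 .$$
Expand $G_o(S+\tau R)=\sum_k\tau^kg_{o,k}$. For $x>0$, Cauchy–Schwarz gives
$$\sum_o\max\{p_o(\Phi),p_o(\Psi)\}\le\sum_o\Big(\sum_k\|g_{o,k}\|\Big)^2\le\Big(1+\frac1x\Big)\sum_{o,k}(1+x)^k\|g_{o,k}\|^2 .$$
By Parseval's identity, the last sum is the mean of $\sum_o\|G_o(S+\tau R)\|^2$ over the circle $|\tau|^2=1+x$. By Lemma 2 and (12), it is at most $e^{D+Dx/2}$. Taking $x=\sqrt{2/D}$, we get
$$\sum_o\max\{p_o(\Phi),p_o(\Psi)\}\le e^{D+\sqrt{2D}} .$$
If both errors are at most $1/4$, the left side is at least $3/2$. Since $\frac1{17}+\sqrt{2/17}<\ln\frac32$, we conclude that
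$$n\,\delta(\Phi,\Psi)>1/17 .\tag{14}$$
Applied to $(\Phi_*,\Psi_*)$, this proves (ii). ∎

### A.4. Proofs for Section 6

**Lemma 3.** *Let $F$ be entire, with $|F(\tau)|\le e^{D(1+|\tau|^2)}$ for some $D\ge0$. Suppose $|F|\le\epsilon$ on $[-1,-1+2\kappa]$ and $|F(1)|\ge1/2$, where $0<\kappa\le1/2$. Then*
$$\ln(1/\epsilon)\le(38D+2)\ln(4/\kappa).$$

**Proof.** Substitute $\tau=-1+\kappa+\kappa(w+w^{-1})/2$. The circle $|w|=1$ maps onto the given segment. The point $\tau=1$ corresponds to some $w=r\in(1,4/\kappa)$. On $|w|=2r$ we have $|\tau|\le1+\kappa(r+r^{-1})\le5$. Hadamard's three-circles theorem gives
$$\ln(2r)\ln\tfrac12\le\ln2\,\ln\epsilon+26D\ln r .$$
Rearrange, using $26/\ln2<38$ and $\ln(2r)\le2\ln(4/\kappa)$. ∎

**Proof of Theorem 2.** We may assume that $\mathrm{Opt}_\kappa$ is finite, attained at $(\Phi,\Psi)$. Put $D=n\,\mathrm{Opt}_\kappa$, and let $\Lambda_\tau$ be as in step 3° above. Let $F(\tau)=p_2(\Lambda_\tau)$, where outcome 2 means accepting $H_2$.

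The function $F$ is a polynomial. By Lemma 2 and (13), $|F(\tau)|\le e^{D(1+|\tau|^2)}$. For $\tau\in[-1,-1+2\kappa]$ we have $\Lambda_\tau\in X$, so $0\le F(\tau)\le\epsilon$. Also $F(1)\ge3/4$. Apply Lemma 3, and note that $2\le34D$ by (14). ∎

**Proof of Corollary 3.** Let $(\Phi,\Psi)$ be a closest pair for $X,Y$. Move $\Psi$ toward $\Phi$ until $g(\Psi)=a$. This does not increase $\delta$, since $\delta(\Phi,\cdot)$ is convex and vanishes at $\Phi$. Now
$$g\big((1-\kappa)\Phi+\kappa\Psi\big)\ge a'-\kappa(a'-a).$$
So the value $\mathrm{Opt}_\kappa$ of the enlarged problem is at most the value $\mathrm{Opt}$ for $X,Y$. Combine Theorem 2 with (4). ∎

**Proof of Proposition 4.** Every member of $X$ has the form $r\mathcal D_{e^{i\theta}}+(1-r)\mathcal D_0$, with $\theta\in[\Delta,2\Delta]$ and $\cos(\Delta/2)\le r\le1$. Let $k=\lceil\pi/\Delta\rceil$. Since $k\theta\ge\pi$ and $\theta<\pi$, there is a probability vector $(w_j)$ with $\sum_{j=0}^kw_je^{ij\theta}=0$.

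Send the state $\sum_j\sqrt{w_j}\,|1^j0^{k-j}\rangle$ through $k$ uses, and measure the projection onto that same state. The identity channel always passes this check, and $\mathcal D_{e^{i\theta}}$ never does. So the given member of $X$ passes with probability at most $1-r^k\le k\Delta^2/8\le\Delta$. Repeating the check proves the first claim.

For the second claim, let $F(\tau)=p_2(\mathcal D_{e^{i\theta}})$ with $\theta=\Delta(1-\tau)$. The family $\mathcal D_{e^{i\theta}}$ extends holomorphically in $\theta$ as
$$\langle\!\langle\mathrm{diag}(1,e^{i\theta}),\,\mathrm{diag}(1,e^{i\bar\theta})\rangle\!\rangle,$$
whose diamond norm is at most $e^{|\mathrm{Im}\,\theta|}$. By Lemma 2, $|F(\tau)|\le e^{n\Delta|\tau|}$. So Lemma 3 applies with $D=n\Delta/2$ and $\kappa=1/2$. It gives
$$\ln(1/\epsilon)\le(19n\Delta+2)\ln8\le40n\Delta+\ln64 .\qquad∎$$

### A.5. Proof of Theorem 5

(i) There are at most $T/n_0$ windows of $m$ consecutive blocks. By the Main Theorem, each window completed by time $\nu$ triggers an alarm with probability at most $e^{-m/7}$. The union bound gives the first requirement.

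The interval $(\nu,\nu+d_*]$ contains a complete window. That window fails to trigger with probability at most $e^{-m/7}\le\epsilon$.

(ii) Split the first $\ell d$ uses into $\ell=\lfloor T/d\rfloor$ intervals of length $d$. Choose channels $\Phi_1,\dots,\Phi_\ell\in X$ successively, to be applied on the corresponding intervals. Given the earlier choices, let $\Phi_k$ maximize the probability $q_k$ that the first alarm falls in interval $k$. The resulting device always obeys $X$, so $\sum_kq_k\le\epsilon$. Fix $k$ with $q_k\le\epsilon/\ell$.

Define a $d$-use strategy as follows. Simulate the rule on the first $k-1$ intervals with the known channels $\Phi_1,\dots,\Phi_{k-1}$. Use the unknown channel on interval $k$, and accept $H_2$ exactly when the first alarm falls there.

This strategy errs with probability at most $\epsilon/\ell$ on every channel in $X$, and at most $2\epsilon\le1/4$ on every channel in $Y$. Theorem 2 gives the stated bound on $d$.

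Finally, suppose the problem is $(\kappa,L)$-thick. Put $y=d\,\mathrm{Opt}$ and $c=72L\ln(4/\kappa)$, so that $\ln8\le\ln(\ell/\epsilon)\le cy$. We have
$$\lceil T/n_0\rceil\le\lceil T/d\rceil\lceil d/n_0\rceil\le2\ell(1+y).$$
Hence $\ln(\lceil T/n_0\rceil/\epsilon)\le2cy$, and $m+1\le15cy$. Since $n_0\le56/\mathrm{Opt}$, we obtain $d_*\le840\,c\,d$. ∎
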